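# Condition-free structure learning for matrix and tensor Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix and tensor Gaussian graphical models (GGMs) describe conditional independence among variables whose samples are themselves dependent. Existing guarantees for sparse estimation require eigenvalue bounds on the covariance factors, and it has remained open how much data is needed when the dependence is unknown and arbitrarily strong. We answer this question assuming only that the graph of interest has degree at most $d$. For $n$ matrices with $p$ variables and $q$ dependent columns, the minimax error of the partial correlations is that of $n\min(q,np)$ independent samples, and an analogous formula holds for tensors of every order. The bounds match up to constants, except for a factor polynomial in $d\log p$ when the data are essentially one matrix with more than $p/(d\log p)^3$ columns. In particular, a bounded-degree graph with edges of constant strength can be recovered from a single matrix with $O(\log p)$ columns, whatever the nonsingular covariance between the columns.

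## 1 Introduction

Samples used to learn a network are often dependent. Expression arrays share batch effects, individuals in a genetic study are related, and successive brain scans are correlated in time. Correlation between samples can be mistaken for correlation between variables, and it can sharply reduce the accuracy of standard estimators (Efron, 2009). A common model takes the covariance of the data array to be a Kronecker product with one factor per mode. The inverse of one factor gives the graph of interest, and the other factors describe the dependence between samples.

These models have a substantial literature, including penalized likelihood (Leng and Tang, 2012), edge tests (Xia and Li, 2017; Chen and Liu, 2019), and alternating estimation for tensors (Lyu et al., 2020). Closest to our setting, Zhou (2014) estimates row and column graphs from a single matrix. These guarantees assume well-conditioned covariance or correlation factors, and some also need irrepresentability or comparable mode dimensions. Such assumptions exclude a random walk in time, or a batch effect shared by all samples.

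Conditioning assumptions have been removed in two neighboring problems. For independent samples, Misra et al. (2020) recover a graph of degree $d$, with nonzero partial correlations of size at least $\kappa$, from $O(d\kappa^{-2}\log p)$ observations. For dense Kronecker factors, Franks et al. (2026) and He and Cheng (2026) analyze maximum likelihood without eigenvalue bounds. They need the number of observed entries to exceed a large multiple of the squared largest dimension, which never holds for a single matrix. To our knowledge, it was not known whether one matrix permits consistent graph recovery without conditioning assumptions.

In this paper, we determine the sample complexity of this problem. The difficulty is circular: whitening the columns requires nearly independent rows, while regressing the rows on their neighbors requires nearly independent columns. We select a whitening by a scale-free comparison of sparse regression residuals. It may be arbitrarily wrong in $O(d\log p)$ directions. A second comparison ensures that a slightly larger regression can cancel the noise in those directions.

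The paper makes three contributions. First, a single $p\times q$ matrix attains the rate of $q$ independent samples whenever $q\le p/(d\log p)^3$, with no assumption on the column covariance beyond positive definiteness. Second, once there are a sufficiently large constant number of replicates, or of slices along a third mode, we obtain the optimal rate for all dimensions, however unbalanced. Third, a matching lower bound shows that unknown dependence caps the number of useful columns at order $np$. The single-matrix result is information-theoretic, and we do not give a polynomial-time algorithm for it.

Section 2 introduces the model. Section 3 describes the estimators, and Section 4 states their guarantees and the lower bound. Section 5 discusses what remains open. All proofs are in the Supporting Information.

## 2 Preliminaries

### 2.1 Notations

Vectors are rows, and $\|\cdot\|$ is the Euclidean or spectral norm. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$. A *frame* is a matrix with orthonormal columns. For $B\succeq0$, let $\operatorname{er}(B)=\operatorname{tr}(B)/\|B\|$. For a set of vectors $\mathcal V$, write $\mathcal VT=\{vT:v\in\mathcal V\}$. Sums of sets are Minkowski sums. For a subspace $F$, let $\Pi_F$ be the orthogonal projection onto $F^\perp$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the tensor order $M$.

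### 2.2 Matrix and tensor GGMs

We observe $n\ge1$ independent centered Gaussian tensors in $\mathbb R^{p_1\times\cdots\times p_M}$, $M\ge2$, with covariance $\Sigma_M\otimes\cdots\otimes\Sigma_1$. All factors are unknown and positive definite. Put $p=p_1$, $P=\prod_mp_m$ and $\Omega=\Sigma_1^{-1}$. The targets are the partial correlations
$$\rho_{ij}=-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}},\qquad i\ne j,$$
and the graph formed by the pairs with $\rho_{ij}\ne0$. Other modes are treated by relabeling.

Placing the mode-1 matricizations side by side gives a matrix $X$ with rows $x_1,\dots,x_p$. It is matrix normal, $X\sim\mathrm{MN}(\Sigma_1,\Psi)$, meaning that $\operatorname{Cov}(X_{ia},X_{jb})=(\Sigma_1)_{ij}\Psi_{ab}$. Here $\Psi=I_n\otimes\Sigma_M\otimes\cdots\otimes\Sigma_2$. For any set $I$ of rows,
$$X_I=-\Omega_{II}^{-1}\Omega_{I,I^c}X_{I^c}+E_I,\qquad E_I\sim\mathrm{MN}(\Omega_{II}^{-1},\Psi)\ \text{ independent of }X_{I^c}.\tag{1}$$
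For $J\subseteq[p]$, let $\mathcal V_s(J)$ be the set of linear combinations of at most $s$ rows indexed by $J$. Given a degree bound $d\ge1$, define
$$N=n\prod_{m=2}^M\min\Big(p_m,\frac{nP}{p_m}\Big),\qquad \nu=\min_{b\ne c}\frac{nP}{p_bp_c},\qquad \mathcal R(N)=\sqrt{\frac{\log p}{N}}+\frac{d\log p}{N}.$$
The quantity $N$ will be the effective sample size. The quantity $\nu$ counts the matrix slices along the two largest modes. Throughout, $r=\lceil C_0d\log p\rceil$ for a large absolute constant $C_0$.

## 3 Proposed method

### 3.1 Partial correlations from a whitening

Fix a pair $i\ne j$. Suppose that a matrix $T$ and a subspace $F$ have been computed without rows $i$ and $j$. For $a\in\{i,j\}$, let $e_a$ be $x_aT$ minus a nearest point of $\mathcal V_{6d}([p]\setminus\{i,j\})T+F$. Set
$$\widehat\rho_{ij}=\frac{\langle e_i,e_j\rangle}{\|e_i\|\,\|e_j\|},\tag{2}$$
with $0/0=0$. This is a best-subset version of the bivariate regression of Ren et al. (2015). Whitening the other modes before estimating a graph is also used by Xia and Li (2017) and Lyu et al. (2020).

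It remains to construct $T$ and $F$. All selection rules below are semialgebraic, so they admit measurable choices. If a rule has no solution, we choose arbitrarily.

### 3.2 Whitening from a single matrix

Let $n=1$ and $M=2$. Keep the first $q=\min\{p_2,\lfloor c_1p/(d\log p)^3\rfloor\}$ columns, and let $\Psi$ now denote their covariance. If $q<C_2r$, output zero. Otherwise put
$$\delta=\big(C_1q\,d^3\log^3p\,/\,p\big)^{1/2},\qquad k=\lfloor\delta p/(100d)\rfloor .$$
Here $C_1,C_2$ are large absolute constants, and $c_1$ is small enough that $\delta\le1/3600$.

*Step 1.* Draw disjoint sets $I_1,I_2\subset[p]\setminus\{i,j\}$ of size $k$ uniformly at random, and let $J$ contain the remaining rows other than $i,j$. For $l\in I_1\cup I_2$ and any matrix $Q$ with $q$ rows, define
$$\operatorname{res}_l(Q)=\operatorname{dist}\big(x_lQ,\ \mathcal V_d(J)Q\big).$$

*Step 2.* Choose an invertible $q\times q$ matrix $T$ such that, for every two $q\times r$ frames $O,O'$,
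$$\operatorname{res}_l(TO)\le4\operatorname{res}_l(TO')\quad\text{for at least half of the rows }l\in I_1.\tag{3}$$

*Step 3.* Choose an $r$-dimensional subspace $F$ such that, for every $r$-dimensional subspace $F'$,
$$\operatorname{res}_l(T\Pi_F)^2\le\Big(1+\frac{C_2r}{q}\Big)\operatorname{res}_l(T\Pi_{F'})^2\quad\text{for all but at most }3\delta k\text{ rows }l\in I_2.\tag{4}$$

Most sampled rows are conditionally independent given $X_J$. This device goes back to the coding sets of Besag (1974); see also Dagan et al. (2021). Each comparison involves the same row on both sides, so its unknown variance cancels.

### 3.3 Whitening with replicates or a third mode

When $\nu$ is large, we whiten each mode separately and take $F=\{0\}$. Split $[p]$ into three parts of size at least $\lfloor p/3\rfloor$. For the pair $(i,j)$, use only the rows of a part containing neither index.

Fix a mode $b\ge2$ and put $q=\lfloor c_2\min(p_b,nP/p_b)\rfloor$ for a small constant $c_2$. If $q$ is below a large constant $q_0$, let $\widehat T_b$ select the first coordinate of mode $b$. Otherwise keep the first $q$ coordinates of that mode and put $t=\lfloor q/1000\rfloor$. Set $q_b=q$, $q_1=\min(\lfloor p/6\rfloor,t)$, and $q_m=\min(p_m,t)$ for the other modes. Set $r_b=t$, and $r_m=\lceil q_m/1000\rceil$ for $m\ne b$.

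*Step 1.* Take disjoint sets $R,R'$ of $q_1$ rows each. Restrict the tensors to rows $R$ and the first $q_m$ coordinates of every other mode. Let $\mathcal E(Q_1,\dots,Q_M)$ be the Frobenius norm of these $n$ subtensors together, after every mode-$m$ fiber is multiplied by $Q_m$. Choose invertible $T_1,\dots,T_M$ such that
$$\mathcal E(T_1O_1,\dots,T_MO_M)\le3\,\mathcal E(T_1O_1',\dots,T_MO_M')\tag{5}$$
for all $q_m\times r_m$ frames $O_m,O_m'$.

*Step 2.* Index the mode-$b$ fibers by a row and a label $w$, which records the replicate and the remaining coordinates. Fix $\lceil4t/q_1\rceil$ labels. Let $W$ be the span of the fibers with these labels and with rows in $R\cup R'$. Set $\widehat T_b=T_b\Pi_{WT_b}$, padded with zero rows for the discarded coordinates.

Finally, use $T=I_n\otimes\widehat T_M\otimes\cdots\otimes\widehat T_2$ in (2).

### 3.4 Computing algorithm

With enough replicates, (5) can be replaced by a convex problem. Split the replicates into $2L+1$ nearly equal groups, where $L$ is a large absolute constant. For $s\le2L$, let $V_s$ be the span of $100t$ mode-$b$ fibers from group $s$. Find $A\succeq I$ such that, with $\|v\|_A^2=vAv^\top$,
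$$9\|v-v'\|_A^2\ge\|v\|_A^2+\|v'\|_A^2\qquad\text{for all }v\in V_{2s-1},\ v'\in V_{2s},\ s\le L.\tag{6}$$
Take $T_b=A^{1/2}$, let $W$ be the span of $4t$ fibers from the last group, and define $\widehat T_b$ as before. Condition (6) consists of $L$ linear matrix inequalities. The whole estimator then requires at most $3(M-1)$ semidefinite feasibility problems and $p^{O(d)}$ least squares fits.

## 4 Statistical properties

We use two conditions.

**Condition 1.** Every row of $\Omega$ has at most $d$ nonzero off-diagonal entries, and $p\ge6$.

**Condition 2.** $d\le p^{1/6}$.

Neither condition restricts the eigenvalues of any factor, and $\Sigma_2,\dots,\Sigma_M$ are arbitrary. The first result states what (2) needs from a whitening.

**Lemma 1.** *Assume Condition 1. Condition on the rows other than $i,j$ and on any auxiliary randomness. Fix a matrix $T$ and subspaces $F,F^\circ$ of dimension at most $r$. For an independent $\varepsilon\sim N(0,\Psi)$, write $\varepsilon T=g+\zeta$, where $g$ is the orthogonal projection onto $F^\circ$. Suppose that, for some $\lambda,N'>0$ and $K\ge1$,*
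$$\operatorname{Cov}(\zeta)\preceq\lambda I,\qquad\operatorname{tr}\operatorname{Cov}(\zeta)\ge N'\lambda,\tag{7}$$
$$\mathbb P\big\{\operatorname{dist}\big(g,\ \mathcal V_{4d}([p]\setminus\{i,j\})T+F\big)>K\sqrt{\lambda r}\big\}\le p^{-10}.\tag{8}$$
*Then, with conditional probability at least $1-7p^{-10}$,*
$$|\widehat\rho_{ij}-\rho_{ij}|\lesssim\sqrt{\frac{\log p}{N'}}+\frac{K^2d\log p}{N'}.$$

The variance of $g$ may be arbitrarily large. The lemma only asks that a sparse regression can cancel it.

### 4.1 A single matrix

**Theorem 1.** *Let $n=1$ and $M=2$, and assume Conditions 1 and 2. With probability at least $1-p^{-7}$, the estimator of Section 3.2 satisfies*
$$\max_{i\ne j}|\widehat\rho_{ij}-\rho_{ij}|\lesssim\mathcal R(N_1),\qquad N_1=\min\Big\{p_2,\frac{p}{(d\log p)^3}\Big\}.$$
*Hence, if every edge has $|\rho_{ij}|\ge\kappa$ and $N_1\ge C(\kappa^{-2}+d\kappa^{-1})\log p$, thresholding at $\kappa/2$ recovers the graph and its signs.*

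**Remark 1.** For independent, well-conditioned samples, $\mathcal R$ is the max-norm rate of Ren et al. (2015). Theorem 1 attains it with neither assumption. By contrast, the unwhitened row Gram matrix has effective sample size $(\operatorname{tr}\Psi)^2/\|\Psi\|_F^2$. This is at most four when the columns have unit variance and pairwise correlation $1/2$.

**Remark 2.** Maximum likelihood fails here even for a known path graph. Suppose that $X$ has $q<p$ columns, and let $y$ be its first column. Define $\Omega_\eta$ by the quadratic form $\sum_{l<p}(u_l/y_l-u_{l+1}/y_{l+1})^2+\eta\|u\|^2$. As $\eta\to0$, both $\det\Omega_\eta$ and $\det(X^\top\Omega_\eta X)$ are of order $\eta$. The profile likelihood $(\det\Omega_\eta)^{q/2}\det(X^\top\Omega_\eta X)^{-p/2}$ therefore diverges.

### 4.2 General arrays and optimality

**Theorem 2.** *There are constants $\nu_0$ and $n_0$ such that, under Condition 1 and $\nu\ge\nu_0$, the estimator of Section 3.3 satisfies*
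$$\max_{i\ne j}|\widehat\rho_{ij}-\rho_{ij}|\lesssim\mathcal R(N)$$
*with probability at least $0.99$. If $n\ge n_0$, the same holds for the estimator of Section 3.4.*

**Theorem 3.** *Assume Condition 2, and let $p$ exceed an absolute constant. For every $n\ge1$ and every estimator, there are factors satisfying Condition 1 under which*
$$\max_{i\ne j}|\widehat\rho_{ij}-\rho_{ij}|\ge c\min\{1,\mathcal R(N)\}$$
*with probability at least $0.4$. If $\kappa\le1/2$ and $N\le\log p/(8\kappa^2)$, every graph estimator fails with probability at least $0.4$ on some such model whose edges have $|\rho_{ij}|\ge\kappa$.*

Let $\epsilon^*$ be the infimum of the max-norm errors that can be guaranteed with probability $0.9$, uniformly under Condition 1.

**Corollary 1.** *Assume Condition 2, and let $p$ exceed a constant. If $\nu\ge\nu_0$ or $N\le p/(d\log p)^3$, then*
$$\epsilon^*\asymp\min\{1,\mathcal R(N)\}.$$
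*In every remaining case, $\min\{1,\mathcal R(N)\}\lesssim\epsilon^*\lesssim\mathcal R\big(N/(d\log p)^3\big)$.*

**Remark 3.** For $p\times q$ matrices, $N=\min(nq,n^2p)$. In the setting of Corollary 1 with $\kappa\le1/(2d)$, the number of matrices needed for graph recovery is therefore
$$n\asymp1+\frac{\log p}{q\kappa^2}+\frac1\kappa\sqrt{\frac{\log p}{p}}.$$
The last term is the price of unknown dependence. It does not decrease with $q$.

## 5 Discussion

Unknown separable dependence costs only a constant factor in learning a sparse GGM, until a nuisance mode becomes nearly as long as the number of its observed fibers. Lengthening that mode beyond this number does not improve the worst-case rate. No eigenvalue or incoherence assumption is needed for either statement.

Three questions remain. For one matrix, we locate the saturation point only between $p/(d\log p)^3$ and $p$. We do not know whether Theorem 1 can be attained in polynomial time for fixed $d$. Finally, our bounds for graph recovery, unlike those for estimation, match only when $\kappa\lesssim1/d$.

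## Supporting Information

### S1 Standard tools

We use Gaussian concentration and Bernstein's inequality freely. An $a\times b$ standard Gaussian matrix with $a\ge b$ satisfies $\mathbb Es_b\ge\sqrt a-\sqrt b$. Its singular values lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).

**Lemma S1.** *Let $\mathcal W$ be a fixed union of at most $p^{8d}$ subspaces. Each statement below holds with probability at least $1-p^{-10}$.*

*(a) If the subspaces have dimension at most $3r$, and $\zeta$ is centered Gaussian with covariance at most $\lambda I$, then $|\langle\zeta,w\rangle|\le3\sqrt{\lambda r}\,\|w\|$ for all $w\in\mathcal W$.*

*(b) If the subspaces have dimension at most $2d$, and $z\sim N(0,I_r)$, then $\operatorname{dist}(z,\mathcal W)\ge\sqrt r/2$ and $\|z\|\le2\sqrt r$.*

*Proof.* For one subspace, chi-square tail bounds give failure probability at most $2e^{-cr}$. Take a union bound, with $C_0$ large. ∎

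**Lemma S2.** *Consider a family of sets with $qr$ real parameters. Suppose membership is a fixed Boolean combination of at most $e^{Cr}$ polynomial inequalities of degree at most $Cr$. Let $\mathbb P_{k'}$ be the empirical measure of $k'\le p$ independent draws from $\mathbb P$. With probability at least $1-p^{-10}$, every set $A$ in the family satisfies*
$$\mathbb P_{k'}(A)\le2\mathbb P(A)+\eta,\qquad\mathbb P(A)\le2\mathbb P_{k'}(A)+\eta,\qquad\eta=C'qr^2\log p/k'.$$

*Proof.* A family with $a$ parameters, defined by $m$ inequalities of degree $D$, has VC dimension $V\le2a\log_2(8eDm)$ (Goldberg and Jerrum, 1995). Here this is $O(qr^2)$. The relative VC inequalities give both bounds with $\eta=O((V\log(2k')+u)/k')$ and failure probability $e^{-u}$ (Boucheron et al., 2005, Section 5.1). Take $u=10\log p$. ∎

Distances to spans have the required form. If $G$ denotes the Gram determinant, then $\operatorname{dist}(y,\operatorname{span}\{w_1,\dots,w_a\})^2\ge u$ holds exactly when
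$$G(y,(w_l)_{l\in U})\ge u\,G((w_l)_{l\in U})\quad\text{for every }U\subseteq[a].\tag{9}$$
This remains valid when the $w_l$ are dependent. The event in Lemma S1(a) is also of this form, since it says $\operatorname{dist}(\zeta,\mathcal W)^2\ge\|\zeta\|^2-9\lambda r$.

### S2 Proof of Lemma 1

Write $\mathcal V_s=\mathcal V_s([p]\setminus\{i,j\})$. By (1), $x_a=m_a+\sigma_a\varepsilon_a$ for $a\in\{i,j\}$. Here $m_a\in\mathcal V_{2d}$, each $\varepsilon_a$ is $N(0,\Psi)$, and their cross-covariance is $\rho_{ij}\Psi$. Estimator (2) is unchanged by positive rescaling of either row, so assume $\sigma_a=1$. Write $\varepsilon_aT=g_a+\zeta_a$ and put $\mathcal W=\mathcal V_{8d}T+F+F^\circ$.

Outside an event of probability $4p^{-10}$, Lemma S1(a) holds for both $\zeta_a$, and the distance in (8) is at most $K\sqrt{\lambda r}$ for both $g_a$. The residual has the form $e_a=\zeta_a+h_a$ with $h_a\in\mathcal W$. Adding $m_aT$ to the approximation of $g_a$ gives a competing fit in $\mathcal V_{6d}T+F$. Its residual is $\zeta_a+h_a^\circ$, with $h_a^\circ\in\mathcal W$ and $\|h_a^\circ\|\le K\sqrt{\lambda r}$. Comparing squared residuals gives
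$$\|h_a\|^2-6\sqrt{\lambda r}\,\|h_a\|\le(K^2+6K)\lambda r,$$
so $\|h_a\|\le(K+6)\sqrt{\lambda r}$. Using Lemma S1(a) again,
$$|\langle e_a,e_b\rangle-\langle\zeta_a,\zeta_b\rangle|\lesssim K^2\lambda r,\qquad a,b\in\{i,j\}.$$

Let $\tau=\operatorname{tr}\operatorname{Cov}(\zeta)$ and set $\rho_{aa}=1$. Diagonalize $\operatorname{Cov}(\zeta)$ and apply Bernstein's inequality. Outside a further event of probability $3p^{-10}$,
$$|\langle\zeta_a,\zeta_b\rangle-\rho_{ab}\tau|\lesssim\sqrt{\lambda\tau\log p}+\lambda\log p.$$
Thus $|\langle e_a,e_b\rangle/\tau-\rho_{ab}|\le\eta$, where $\eta\lesssim\sqrt{\log p/N'}+K^2r/N'$. If $\eta\le1/2$, normalizing gives $|\widehat\rho_{ij}-\rho_{ij}|\le4\eta$. If $\eta>1/2$, this bound is trivial. ∎

### S3 Proof of Theorem 1

If $q<C_2r$, then $\mathcal R(N_1)\gtrsim1$ and there is nothing to prove. Otherwise $q\asymp N_1$, $\delta\ge p^{-1/2}$ and $\delta k\ge C_1qd^2\log^3p/200$. For large $C_1$, Lemma S2 therefore holds with $\eta\le\delta$ whenever $k'\ge k/2$. Fix $(i,j)$ and write $\mathcal V_s=\mathcal V_s(J)$.

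**Part 1: independent rows.** Call $l\in I_1\cup I_2$ *clean* if all its neighbors lie in $J$. Expose the $2k$ sampled rows in order. Each is adjacent to an earlier one with conditional probability at most $4kd/p\le\delta/25$. A Chernoff bound shows that at most $\delta k/4$ rows have an earlier neighbor, except with probability $e^{-c\delta k}$. The same holds in reverse order, and at most $2d$ rows are adjacent to $i$ or $j$. Hence at most $\delta k$ sampled rows are unclean, with probability at least $1-p^{-10}$.

Condition on such a split and on $X_J$. Each clean row forms a $1\times1$ diagonal block of $\Omega_{J^cJ^c}$. By (1),
$$x_l=m_l+\sigma_l\varepsilon_l,\qquad m_l\in\mathcal V_d,\quad\sigma_l>0,$$
where the $\varepsilon_l\sim N(0,\Psi)$ are independent of one another and of the unclean rows. For every $Q$,
$$\sigma_l\operatorname{dist}(\varepsilon_lQ,\mathcal V_{2d}Q)\le\operatorname{res}_l(Q)\le\sigma_l\|\varepsilon_lQ\|.\tag{10}$$

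**Part 2: $T$ is accurate outside $2r$ directions.** For a $q\times r$ frame $U$, consider the event
$$\operatorname{dist}\big(\varepsilon\Psi^{-1/2}U,\ \mathcal V_{2d}\Psi^{-1/2}U\big)\ge\sqrt r/2,\qquad\|\varepsilon\Psi^{-1/2}U\|\le2\sqrt r.$$
It fails with probability at most $p^{-10}$ by Lemma S1(b). By (9), Lemma S2 applies to the complements of these events, with parameter $U$. So, simultaneously for all $U$, all but $3\delta k$ rows of $I_1$ are clean and satisfy the event.

For a full-rank $q\times r$ matrix $Q$, factor $\Psi^{1/2}Q=UH$ with $U$ a frame and $H$ square. By (10), all but $3\delta k$ rows of $I_1$ satisfy
$$\tfrac12\sigma_l\sqrt r\,s_r(\Psi^{1/2}Q)\le\operatorname{res}_l(Q)\le2\sigma_l\sqrt r\,s_1(\Psi^{1/2}Q).\tag{11}$$
Since $6\delta<1/2$, the matrix $\Psi^{-1/2}$ satisfies (3), so Step 2 has a solution.

For the selected $T$, write $s_u=s_u(\Psi^{1/2}T)$. Let $O$ and $O'$ hold the top and bottom $r$ right singular vectors of $\Psi^{1/2}T$. Some row satisfies (3) together with (11) for both $TO$ and $TO'$. Therefore
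$$s_r\le16\,s_{q-r+1}.$$
Let $F^\circ$ be the span of the top $r$ right singular vectors, and put $\lambda=s_r^2$. Decompose $\varepsilon T=g+\zeta$ as in Lemma 1. Then $\operatorname{Cov}(\zeta)\preceq\lambda I$ and $\operatorname{tr}\operatorname{Cov}(\zeta)\ge(q-2r)\lambda/256$. Thus (7) holds with $N'=q/320$.

**Part 3: Step 3 has a solution.** Condition also on $X_{I_1}$. This fixes $T$ and leaves the law of the clean rows of $I_2$ unchanged. For an $r$-dimensional subspace $F'$, let $B_{F'}$ be the event
$$\frac{q\lambda}{640}\le\|\zeta\|^2\le2q\lambda,\qquad|\langle\zeta,w\rangle|\le3\sqrt{\lambda r}\,\|w\|\ \text{ for all }w\in\mathcal V_{2d}T+F^\circ+F'.$$
It fails with probability at most $p^{-10}+2e^{-cq}\le2p^{-10}$. Apply Lemma S2, with a basis of $F'$ as parameter. Simultaneously for all $F'$, all but $3\delta k$ rows of $I_2$ are clean and satisfy $B_{F'}$.

For such a row, $\|\zeta_l+w\|^2\ge\|\zeta_l\|^2-9\lambda r$ for every $w$ in the displayed set. Since $g_l\in F^\circ$, (10) gives
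$$\operatorname{res}_l(T\Pi_{F'})^2\ge\sigma_l^2\|\zeta_l\|^2(1-5760r/q),\qquad\operatorname{res}_l(T\Pi_{F^\circ})^2\le\sigma_l^2\|\zeta_l\|^2.$$
Hence $F^\circ$ satisfies (4) when $C_2\ge11520$.

**Part 4: the remaining directions can usually be canceled.** For the selected $F$, use (4) with $F'=F^\circ$, together with $B_F$ and (10). All but $6\delta k$ rows of $I_2$ are clean and admit $w_l\in\mathcal V_{2d}T+F$ with
$$\|\zeta_l+g_l-w_l\|^2\le(1+C_2r/q)\|\zeta_l\|^2\le\|\zeta_l\|^2+2C_2\lambda r.$$
The event $B_F$ bounds the cross term, giving
$$\|g_l-w_l\|^2-6\sqrt{\lambda r}\,\|g_l-w_l\|\le2C_2\lambda r.$$
For an absolute constant $C_3$, these $g_l$ therefore belong to
$$G_F=\{g\in F^\circ:\operatorname{dist}(g,\mathcal V_{2d}T+F)<C_3\sqrt{\lambda r}\}.$$
Among the clean rows of $I_2$, the complement of $G_F$ has frequency at most $7\delta$. A third application of Lemma S2, uniform in $F$, gives $\mathbb P(g\notin G_F)\le15\delta$ for a fresh $g$.

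**Part 5: amplification.** This probability is too large for a union bound over pairs. To reduce it, let $g'$ be an independent copy of $g$, and define
$$\theta^{-2}=\frac{40\log p}{\log(1/\delta)},\qquad\phi(g)=\mathbb P\big(\theta g+\sqrt{1-\theta^2}\,g'\notin G_F\mid g\big).$$
Note that $\theta<1$. Gaussian hypercontractivity (Nelson, 1973) states that this averaging operator is a contraction from $L^2$ to $L^u$ for $u=1+\theta^{-2}$. By Markov's inequality and $\delta\le1/3600$,
$$\mathbb P\{\phi(g)\ge1/2\}\le(60\delta)^{u/2}\le\delta^{u/4}\le p^{-10}.$$
If $\phi(g)<1/2$, then, since $15\delta<1/2$, there is a point $g'\in G_F$ for which $g''=\theta g+\sqrt{1-\theta^2}\,g'$ also lies in $G_F$. Writing $g=(g''-\sqrt{1-\theta^2}\,g')/\theta$ gives
$$\operatorname{dist}(g,\mathcal V_{4d}T+F)\le2C_3\sqrt{\lambda r}/\theta.$$
Thus (8) holds with $K^2\asymp\log p/\log(1/\delta)$.

**Part 6: conclusion.** The objects $T,F,F^\circ$ do not depend on rows $i,j$, so Lemma 1 applies. If $q\ge d^2\log^3p$, then $K^2\lesssim\log p$ gives $K^2d\log p/q\lesssim\sqrt{\log p/q}$. Otherwise Condition 2 gives $\delta^2\le C_1p^{-1/6}\log^6p$, which together with $\delta\le1/3600$ implies $K\lesssim1$. In both cases the error is $O(\mathcal R(q))$.

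The split, the three uses of Lemma S2, and Lemma 1 fail with total probability at most $11p^{-10}$. A union bound over pairs proves the error bound. The recovery statement follows once the error is below $\kappa/2$. ∎

### S4 Proof of Theorem 2

Fix one of the three parts and a mode $b$ with $q\ge q_0$. Let $\Phi$ be the retained $q\times q$ block of $\Sigma_b$. We first show that either construction gives, with probability at least $1-Ce^{-cq}$,
$$s_{2t}(\Phi^{1/2}T_b)\le C\,s_{20t}(\Phi^{1/2}T_b).\tag{12}$$

**Construction (5).** The number $n\prod_{m\ne b}q_m$ is at least $nP/(12p_b)$, $t\nu/12$ or $t^2$, according as none, exactly one, or at least two of these $q_m$ equal $t$. By the choice of $c_2,\nu_0,q_0$, it exceeds any prescribed constant multiple of $q$. In particular, Step 2 has enough labels, and $D=n\prod_mr_m$ exceeds a large multiple of $q^2$.

Suppose first that the subtensors have independent standard Gaussian entries. For fixed $q_m\times r_m$ frames $U_m$, the quantity $\mathcal E(U_1,\dots,U_M)$ is the norm of a standard Gaussian vector of dimension $D$. It lies within $\sqrt D/4$ of $\sqrt D$, except with probability $2e^{-cD}$. Its Lipschitz constant in each $U_m$, for the spectral norm, is at most the Frobenius norm of the whole array. That norm is at most $C\sqrt D$, except with probability $e^{-cD}$. A net of small constant radius has at most $e^{Cq^2}$ points. Hence, uniformly over all frames,
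$$\tfrac12\sqrt D\le\mathcal E(U_1,\dots,U_M)\le\tfrac32\sqrt D.$$

Now let $\Phi_m$ be the actual factors of the subtensors. Factoring each $\Phi_m^{1/2}Q_m$ as a frame times a square matrix gives
$$\tfrac12\sqrt D\prod_ms_{r_m}(\Phi_m^{1/2}Q_m)\le\mathcal E(Q_1,\dots,Q_M)\le\tfrac32\sqrt D\prod_ms_1(\Phi_m^{1/2}Q_m)$$
for all $q_m\times r_m$ matrices $Q_m$. So $T_m=\Phi_m^{-1/2}$ is feasible. For any feasible choice, using top and bottom right singular vectors in (5) yields
$$\prod_m\frac{s_{r_m}(\Phi_m^{1/2}T_m)}{s_{q_m-r_m+1}(\Phi_m^{1/2}T_m)}\le9.$$
Each ratio is at least one because $2r_m\le q_m+1$. The ratio for $m=b$ is therefore at most $9$, which proves (12).

**Construction (6).** Any fixed collection of distinct fibers is matrix normal with nonsingular row covariance and column covariance $\Phi$. Its span is thus the span of equally many independent $N(0,\Phi)$ vectors. Change coordinates so that $\Phi=I$. Then $V_s$ is the row space of a standard Gaussian $100t\times q$ matrix $Z_s$, and these matrices are independent.

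Except with probability $Ce^{-cq}$, each stacked pair $(Z_{2s-1};Z_{2s})$ has singular values in $[\sqrt q/2,3\sqrt q/2]$. On this event, $A=I$ satisfies (6). By homogeneity, the normalization $A\succeq I$ can be met in the original coordinates too.

Fix a $q\times20t$ frame $U$. The root sum of squares of the $t$ smallest singular values of $Z_sU$ is 1-Lipschitz in $Z_s$, and its mean is at least $(10-\sqrt{20})t\ge5.5t$. So the $t$-th smallest singular value is at least $5\sqrt t$, except with probability $e^{-t^2/8}$. The probability that every pair contains a failure is at most $(2e^{-t^2/8})^L$. Take a net of $e^{Ct^2}$ frames, and take $L$ large. Except with probability $Ce^{-cq}$, every $U$ then has a pair $Z,Z'$ for which the $t$-th smallest singular values of $ZU$ and $Z'U$ are at least $4\sqrt t$.

Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of a feasible $A$, and let $U$ hold its top $20t$ eigenvectors. On a subspace of $\mathbb R^{20t}$ of codimension less than $t$, every $u$ equals $\alpha ZU$ for some $\alpha$ with $\|\alpha\|\le\|u\|/(4\sqrt t)$. The same holds for $Z'$. These two subspaces share a unit vector $u$ supported on the first $2t$ coordinates. We obtain vectors $v,v'$ in the two row spaces with $vU=v'U=u$ and $\|v\|,\|v'\|\le C$. Then $\|v\|_A^2\ge a_{2t}$ and $\|v-v'\|_A^2\le Ca_{20t}$, so (6) gives (12).

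**Removing the large directions.** This step is the randomized range finder argument (Halko et al., 2011). In both constructions, $\dim W\le10t$, and $W$ contains the rows of $Z_0\Phi^{1/2}$ for a standard Gaussian $4t\times q$ matrix $Z_0$ independent of $T_b$. In Section 3.4 this holds because the last group is independent of the others. In Section 3.3, consider
$$X_{R'}-(\Sigma_1)_{R'R}\big((\Sigma_1)_{RR}\big)^{-1}X_R.$$
This array is independent of $X_R$ and has nonsingular separable covariance. It has at least $4t$ fibers with the chosen labels, and all of them lie in $W$.

Put $H=\Phi^{1/2}T_b$ and $\Pi=\Pi_{WT_b}$. Let $U_1$ hold the top $2t$ left singular vectors of $H$. Except with probability $Ce^{-cq}$, we have $s_{2t}(Z_0U_1)\ge\sqrt t/2$ and $\|Z_0\|\le C\sqrt t$. For every unit vector $y$, there is then an $\alpha$ with $(y-\alpha Z_0)U_1=0$ and $\|\alpha Z_0\|\le C$. Since $Z_0H\Pi=0$,
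$$\|yH\Pi\|\le\|(y-\alpha Z_0)H\|\le Cs_{2t}(H).$$
Also, $H\Pi$ differs from $H$ by a matrix of rank at most $10t$, so $s_{10t}(H\Pi)\ge s_{20t}(H)$. Together with (12), this gives
$$\operatorname{er}(\widehat T_b^\top\Sigma_b\widehat T_b)\gtrsim\min(p_b,nP/p_b).$$
When $q<q_0$ the same bound is immediate, because its right side is bounded.

For large $q_0$, these bounds hold for all three parts and all modes with probability at least $0.995$. The function $\operatorname{er}$ is multiplicative under Kronecker products, so $\operatorname{er}(T^\top\Psi T)\gtrsim N$. Apply Lemma 1 with $F=F^\circ=\{0\}$ and $K=1$, and take a union bound over pairs. ∎

### S5 Proofs of Theorem 3 and Corollary 1

**Reduction to $N$ independent samples.** If $p_b\le nP/p_b$ for every $b\ge2$, take all nuisance factors to be identities. The data are then exactly $N$ independent $N(0,\Sigma_1)$ vectors.

Otherwise, exactly one mode $b\ge2$ has $p_b>m:=nP/p_b$, since two such modes would give $p_bp_c>nP$. Take the other nuisance factors to be identities, and arrange the data as an $m\times p_b$ matrix. Let $Y\in\mathbb R^{m\times m}$ and $Y'\in\mathbb R^{m\times(p_b-m)}$ have independent $N(0,I\otimes\Sigma_1)$ columns. For fixed $\Gamma$, the matrix $(Y,\ Y\Gamma+Y')$ follows the model with
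$$\Sigma_b=\begin{pmatrix}I&\Gamma\\\Gamma^\top&I+\Gamma^\top\Gamma\end{pmatrix}\succ0.$$
Give $\Gamma$ independent $N(0,\tau^2)$ entries. Given $Y$, the last $p_b-m$ columns are independent with law $N(0,\tau^2YY^\top+I\otimes\Sigma_1)$. Since $Y$ is almost surely invertible, the total variation distance from this law to $N(0,\tau^2YY^\top)$ tends to zero as $\tau\to\infty$.

The latter law can be simulated from $Y$ without knowing $\Sigma_1$, and $Y$ consists of $m^2/p=N$ independent samples. By dominated convergence, any lower bound on error probability over a finite family of $\Sigma_1$ transfers from $N$ independent samples to our model, with arbitrarily small loss.

**The first term.** We follow Wang et al. (2010). For $j=2,\dots,p$, let $\Omega^{(j)}$ be the identity with entries $(1,j)$ and $(j,1)$ replaced by $\kappa\le1/2$. Its Kullback–Leibler divergence from $N(0,I)$ is at most $4\kappa^2/3$ per sample. If $N\kappa^2\le(\log p)/8$ and $p$ is large, Fano's inequality shows that $j$ is misidentified with probability at least $1/2$. This proves the claim on graph recovery. Taking $\kappa^2=\min\{1/4,\log p/(8N)\}$ gives the first term of the estimation bound, which suffices when $d=1$.

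**The second term.** We use a sparse mixture, as in Ren et al. (2015). Let $s=d-1\ge1$ and $a^2=\min\{\log p/(12N),1/(2s)\}$. Let $z,y_2,\dots,y_p$ be independent standard normal variables, and set
$$y_1=y_2+\sum_{l\ge3}\beta_ly_l+\sqrt{1-\|\beta\|^2}\,z.$$
Under the null, $\beta=0$. Under the alternative, $\beta=a\mathbf 1_S$ for a uniformly random $s$-subset $S$ of $\{3,\dots,p\}$. The degree is at most $d$ and $\rho_{12}=(2-\|\beta\|^2)^{-1/2}$. The two values of $\rho_{12}$ therefore differ by at least $sa^2/6\gtrsim\min(1,d\log p/N)$.

Let $f_\beta$ be the density of one sample. Gaussian integration in the coordinates $(y_1-y_2,y_2,\dots,y_p)$ gives $\int f_\beta f_{\beta'}/f_0=(1-\langle\beta,\beta'\rangle)^{-1}$. Let $S'$ be an independent copy of $S$. Bounding the hypergeometric moment generating function by the binomial one, the $N$-sample mixture satisfies
$$1+\chi^2\le\mathbb E\,e^{2Na^2|S\cap S'|}\le\exp\Big(\frac{s^2e^{2Na^2}}{p-2}\Big)\le\exp\Big(\frac{p^{1/2}}{p-2}\Big).$$
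For large $p$, every test has average error probability at least $0.45$. This gives the second term and proves Theorem 3. ∎

**Proof of Corollary 1.** Theorem 3 gives the lower bound, and Theorem 2 gives the upper bound when $\nu\ge\nu_0$. Suppose that $\nu<\nu_0\le p$. The pair attaining the minimum in $\nu$ must contain mode 1, since otherwise $\nu\ge p$. Call its other mode $b$. Then
$$N\le\nu\min(p_b,\nu p)\le\nu_0^2\min(p_b,p).$$
Apply Theorem 1 to one $p\times p_b$ slice. Its effective size satisfies $N_1\gtrsim N/(d\log p)^3$ in all cases, and $N_1\gtrsim N$ when $N\le p/(d\log p)^3$. ∎

## References

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B* 36.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Chen, X. and Liu, W. (2019). Graph estimation for matrix-variate Gaussian data. *Statist. Sinica* 29.

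Dagan, Y., Daskalakis, C., Dikkala, N. and Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. *STOC*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Stat.* 3.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53.

He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

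Leng, C. and Tang, C. Y. (2012). Sparse matrix graphical models. *J. Amer. Statist. Assoc.* 107.

Lyu, X., Sun, W. W., Wang, Z., Liu, H., Yang, J. and Cheng, G. (2020). Tensor graphical model: non-convex optimization and statistical inference. *IEEE Trans. Pattern Anal. Mach. Intell.* 42.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. *ISIT*.

Xia, Y. and Li, L. (2017). Hypothesis testing of matrix graph model with application to brain connectivity analysis. *Biometrics* 73.

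Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.* 42.
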